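\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{On the Regret of Sampled Regret Matching in Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret matching plays each action with probability proportional to its positive cumulative regret. In the original form of the rule, the players draw actions and compute their regrets from the draws. For this form, the best known regret bound in potential games is the adversarial bound $\Ocal(\sqrt T)$. We show that the regret is polylogarithmic in $T$ in every finite potential game, with no genericity assumption and no dependence on payoff gaps. For pairwise interactions, including two-player potential games and affine congestion games, the bound is $\Ocal(\log^2T)$ with a constant polynomial in the numbers of players and actions. In a game at distance $\epsilon$ from a potential game, the regret is $\widetilde\Ocal(1+\epsilon\sqrt T)$, which is tight up to logarithmic factors. The proof uses an exact time-reversal property of regret matching.
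\end{abstract}

\section{Introduction}

Regret matching (RM) is a parameter-free learning rule due to Hart and Mas-Colell~\cite{HM00}, and it underlies counterfactual regret minimization~\cite{ZJBP07}. Suppose that $n$ players with utilities $u_1,\dots,u_n$ play the action profiles $a^0,a^1,\dots$. Player $i$ records
\begin{equation}
R_{ik}^T=\sum_{t<T}\bigl(u_i(k,a^t_{-i})-u_i(a^t)\bigr)
\quad\text{and has regret}\quad
\Reg_i^T=\max_k R_{ik}^T .
\label{eq:regret}
\end{equation}
She draws her next action with probabilities proportional to the positive parts of the $R_{ik}^T$. Blackwell's argument~\cite{B56} gives regret $\Ocal(\sqrt T)$ against arbitrary opponents. When all players use the rule, the empirical distribution of play therefore approaches the coarse correlated equilibria at rate $T^{-1/2}$.

The behavior of RM in potential games~\cite{MS96} has been a question for two decades~\cite{HM03,MAS07,KPT09}. Recent progress concerns the deterministic version, in which the players observe expected payoffs against their opponents' mixed strategies. Anagnostides et al.~\cite{A25} asked whether the truncated variant RM$^+$ can suffer $\Omega(\sqrt T)$ regret in a potential game. Dewasurendra and Jayawardhana~\cite{DJ26} showed that alternating RM$^+$ has constant regret, because every increase in regret is paid for by an increase in the potential.

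That argument is unavailable for the sampled rule~\eqref{eq:regret}. At a fully mixed equilibrium the potential has zero gradient, while the realized regrets move like random walks. Any improvement over $\sqrt T$ must therefore show that the players stop generating noise. This is difficult because the equilibria may be degenerate or form a continuum, the strategies are nonsmooth functions of the regrets, and the players' effective stepsizes are random and can differ by many orders of magnitude. Degeneracy has real consequences here: deterministic simultaneous RM converges after a generic payoff perturbation, but can stay away from Nash equilibrium without one~\cite{L26}. To our knowledge, the following question has remained open.

\begin{center}
\setlength{\fboxsep}{8pt}
\fbox{\parbox{0.86\linewidth}{\textit{Q1. Does regret matching with sampled actions beat the $\sqrt T$ regret bound in every potential game?}}}
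\end{center}

An exact potential is also a fragile property, since a small change to one payoff can destroy it. A quantitative theory should cover the near-potential games of~\cite{COP13} as well.

\begin{center}
\setlength{\fboxsep}{8pt}
\fbox{\parbox{0.86\linewidth}{\textit{Q2. How does the worst-case regret depend on the distance to a potential game?}}}
\end{center}

We settle both questions, up to logarithmic factors in the rates.
\begin{itemize}[leftmargin=*]
\item In every finite game, we prove a time-reversal inequality for sampled RM. For rational payoffs, it implies that the squared movements of the strategies have expected sum $\Ocal(\log T)$ (Section~\ref{sec:reversal}).
\item We use this inequality to bound the accumulated sampling noise, by induction on the number of players that interact. We also give a game at distance $\epsilon$ from a potential game in which the regret is $\Omega(\epsilon\sqrt T)$ (Section~\ref{sec:noise}).
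\item If each interaction involves at most $q$ players, we prove the regret bound $\Ocal((1+\epsilon\sqrt T)(\log T)^{2^{q-1}})$. One can always take $q=n$. The constant depends only on the size of the game, polynomially for fixed $q$. In a potential game, the strategies also change in only polylogarithmically many rounds (Section~\ref{sec:regret}).
\end{itemize}
Table~\ref{tab:results} places these bounds next to the earlier ones.

\begin{table}[t]
\centering
\caption{Regret in self-play as a function of $T$. Upper bounds for sampled feedback are stated at a fixed confidence level.}
\label{tab:results}
\begin{tabular}{@{}lllcc@{}}
\toprule
Method & Feedback & Games & Regret & Reference\\
\midrule
Alternating RM$^+$ & Expected & Potential & $\Ocal(1)$ & \cite{DJ26}\\
RM & Sampled & All & $\Ocal(\sqrt T)$ & \cite{B56,HM00}\\
RM & Sampled & Pairwise potential & $\Ocal(\log^2T)$ & Theorem~\ref{thm:main}\\
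RM & Sampled & Potential & $\operatorname{polylog}T$ & Theorem~\ref{thm:main}\\
RM & Sampled & Distance $\epsilon$ & $\widetilde\Ocal(1+\epsilon\sqrt T)$ & Theorem~\ref{thm:main}\\
RM & Sampled & Distance $\epsilon$ & $\Omega(\epsilon\sqrt T)$ & Proposition~\ref{prop:lower}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:prelim} states the algorithm and the assumptions. Section~\ref{sec:reversal} develops time reversal, Section~\ref{sec:noise} bounds the noise, and Section~\ref{sec:regret} gives the regret bounds. Section~\ref{sec:conclusion} lists what remains open. Related work and complete proofs follow in the appendices.

\section{Preliminaries}
\label{sec:prelim}

There are $n\ge2$ players. Player $i$ has an action set $A_i$ with at most $m$ elements, where $m\ge2$, and $A=\prod_iA_i$. We write $\one_k$ for the point mass at $k$, $\I\{\cdot\}$ for an indicator, and $[\cdot]_+$ for the coordinatewise positive part. The regret increments are
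\[
g_{ik}(a)=u_i(k,a_{-i})-u_i(a).
\]
A player with no positive regret uses a fixed default strategy $\pi_i$. The defaults are arbitrary, and $n_0$ denotes the number of players whose default is not a pure action.

\begin{algorithm}[H]
\caption{Regret matching with sampled actions~\cite{HM00}}
\label{alg:rm}
\begin{algorithmic}[1]
\Require default strategies $\pi_1,\dots,\pi_n$
\State $R^0\gets0$
\For{$t=0,1,\dots$}
\State For each $i$, set $s_i^t\gets\|[R_i^t]_+\|_1$
\State For each $i$, set $x_i^t\gets[R_i^t]_+/s_i^t$ if $s_i^t>0$, and $x_i^t\gets\pi_i$ otherwise
\State Draw $a_i^t\sim x_i^t$ independently for all $i$
\State $R^{t+1}\gets R^t+g(a^t)$
\EndFor
\end{algorithmic}
\end{algorithm}

This is the rule of~\cite{HM00} for external (unconditional) regret. The sequence $R^t$ is a Markov chain. We also write $s_i(R)$ and $x_i(R)$ as functions of the state, and $\E_t$ for the expectation over $a^t$ given the past. Player $i$ is \emph{awake} if $s_i>0$ and \emph{asleep} otherwise.

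The analysis uses two identities. Since $\sum_kx_i^t(k)\,\E_tg_{ik}(a^t)=0$, Blackwell's condition holds:
\begin{equation}
\E_t\langle[R_i^t]_+,g_i(a^t)\rangle=0.
\label{eq:blackwell}
\end{equation}
Since the regret of the action just played does not change, an awake player satisfies
\begin{equation}
s_i^{t+1}\,x_i^{t+1}(a_i^t)=s_i^t\,x_i^t(a_i^t)>0.
\label{eq:reverse}
\end{equation}
In particular, an awake player stays awake.

\begin{definition}
A function on $A$ has \emph{order} $q$ if it is a sum of functions, each depending on the actions of at most $q$ players.
\end{definition}

\begin{assumption}
\label{ass:order}
We have $|g_{ik}(a)|\le1$ for all $i,k,a$. Each $u_i$ has order $q$, where $2\le q\le n$.
\end{assumption}

\begin{assumption}
\label{ass:potential}
There are $\epsilon\in[0,1]$ and a function $\Phi$ of order $q$ such that, for all $i,k,a$,
\[
|g_{ik}(a)-\partial_{ik}\Phi(a)|\le\epsilon,
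\quad\text{where}\quad
\partial_{ik}\Phi(a):=\Phi(k,a_{-i})-\Phi(a).
\]
\end{assumption}

Every finite game satisfies both assumptions after scaling, with $q=n$ and some $\epsilon$. Exact potential games are those with $\epsilon=0$. For them we may replace each $u_i$ by $\Phi$, so only the order of $\Phi$ matters. Two-player potential games and network coordination games have order $2$. A congestion game with polynomial costs of degree $d$ has a potential of order $d+1$. Weighted potential games are also covered, since rescaling one player's utility rescales her regret and leaves the play unchanged.

The next assumption is temporary. We use it in Sections~\ref{sec:reversal} and~\ref{sec:noise} and remove it in Section~\ref{sec:regret}.

\begin{assumption}
\label{ass:grid}
There is an integer $Q\ge1$ such that $Qg_{ik}(a)\in\Z$ for all $i,k,a$.
\end{assumption}

\paragraph{Conventions.}
Fix a horizon $T\ge2$ and put
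\[
L=\log(2QT),\qquad \chi=1+\epsilon\sqrt T,\qquad \kappa=2^{1-q}.
\]
The letter $C$ denotes a number that depends only on $n,m,q$ and lies between $1$ and $(nm)^{cq}$ for an absolute constant $c$. It may change from line to line.

We will need to restart the chain. Hence, in every statement that invokes Assumption~\ref{ass:grid}, the initial state may be any $R^0$ with entries in $Q^{-1}\Z\cap[-T,T]$. Given a stopping time $\tau\le T$ of the action sequence, we abbreviate
\[
\Sigma[X]:=\E\sum_{t<\tau}X^t .
\]

\section{Time reversal and stability of the strategies}
\label{sec:reversal}

The results of this section do not require a potential. By~\eqref{eq:reverse}, the ratios $x_i^{t+1}(a_i^t)/x_i^t(a_i^t)$ telescope. A trajectory therefore has almost the same likelihood if it is generated backwards, with $a^t$ drawn from $x^{t+1}$. There are only polynomially many possible final states. It follows that no rule can predict $a^t$ from $R^{t+1}$ much better than $x^{t+1}$ does. The next lemma expresses this in terms of test functions.

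\begin{lemma}
\label{lem:reversal}
Suppose Assumptions~\ref{ass:order} and~\ref{ass:grid} hold. For every stopping time $\tau\le T$ and every function $\Psi(R,a)$ with $|\Psi|\le1/2$,
\[
\Sigma\bigl[\Psi(R^{t+1},a^t)-\Psi(R^t,a^t)\bigr]
\le\Sigma\bigl[\Psi(R^{t+1},a^t)^2\bigr]+CL.
\]
\end{lemma}

Our first application is to control the error made in linearizing the update. For an awake player, write $g_{ik}=g_{ik}(a^t)$ and $h_{ik}=\min\{1,|g_{ik}|/s_i^t\}$, and define
\begin{equation}
e_i^t=\sum_{k\in A_i}\Bigl(\I\{R_{ik}^t\ge-|g_{ik}|\}\,h_{ik}^2+\I\{|R_{ik}^t|\le|g_{ik}|\}\,h_{ik}\Bigr).
\label{eq:error}
\end{equation}
The first term is a second-order error. The second accounts for regrets that may change sign. The linearized step is
\[
\ell_i^t=\frac1{s_i^t}\sum_k\tilde g_{ik}\,(\one_k-x_i^t),
\quad\text{where}\quad
\tilde g_{ik}=g_{ik}\,\I\{R_{ik}^t>0,\ |g_{ik}|\le s_i^t\}.
\]
For a sleeping player, set $\ell_i^t=0$, and let $e_i^t$ be $1$ if she wakes in round $t$ and $0$ otherwise. Put $e^t=\sum_ie_i^t$ and $\Delta_i^t=x_i^{t+1}-x_i^t$.

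\begin{lemma}
\label{lem:linear}
In every round, $\|\Delta_i^t\|_1^2\le16m\,e_i^t$ and $\|\Delta_i^t-\ell_i^t\|_1\le12m\,e_i^t$.
\end{lemma}

The errors are large when $s_i^t$ is small, and under sampling $s_i^t$ can become small again after having been large. We combine Lemma~\ref{lem:reversal} with a Hardy inequality on a two-dimensional lattice to bound the total.

\begin{theorem}
\label{thm:stability}
Under Assumptions~\ref{ass:order} and~\ref{ass:grid}, every stopping time $\tau\le T$ satisfies
\[
\Sigma[e]\le CL,
\qquad\text{and hence}\qquad
\Sigma\Bigl[\sum_i\|x_i^{t+1}-x_i^t\|_1^2\Bigr]\le CL.
\]
\end{theorem}

\section{The accumulated sampling noise}
\label{sec:noise}

Blackwell's argument bounds the expected growth of the squared positive regrets by the expectation of
\[
N^t=\sum_{i,k}\I\bigl\{\max(R_{ik}^t,R_{ik}^{t+1})>0\bigr\}\,g_{ik}(a^t)^2,
\]
which we call the noise of round $t$. The bound $N^t\le nm$ gives the classical rate. We first show that the noise can persist arbitrarily close to a potential game, and then bound it in terms of the distance.

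\subsection{Persistent noise forces large regret}

\begin{proposition}
\label{prop:lower}
For every $\epsilon\in[0,1]$ there is a $2\times3$ game with pure defaults that satisfies Assumptions~\ref{ass:order} and~\ref{ass:potential} and in which, for all $T\ge2$,
\[
\E\,\Reg_1^T\ge\frac{\epsilon\sqrt{T-1}}{2\sqrt3}
\qquad\text{and}\qquad \Reg_2^T=1.
\]
\end{proposition}

In this example the second player randomizes forever, and her draws disturb the first player without any effect on her own regrets. In a potential game every such interaction is mutual.

\subsection{A potential makes the noise die out}

Extend each function $F:A\to\R$ multilinearly to $\prod_i\R^{A_i}$. For a mixed profile $x$ and a set $I$ of players, let
\[
(P_I^xF)(a)=F\bigl((\one_{a_i}-x_i)_{i\in I},\,(x_i)_{i\notin I}\bigr).
\]
This is the Hoeffding decomposition~\cite{H48}. The $P_I^x$ are mutually orthogonal projections of $L^2(x)$ that sum to the identity, and $\|P_I^xF\|_\infty\le2^{|I|}\|F\|_\infty$. In round $t$ we take $x=x^t$, write $P_I=P_I^x$, and use $\|\cdot\|$ for the norm of $L^2(x)$.

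For $j\notin I$ and $y\in\R^{A_j}$, let
\[
\Phi_{I,j}(a;y)=\Phi\bigl((\one_{a_i}-x_i)_{i\in I},\,y,\,(x_i)_{i\notin I\cup\{j\}}\bigr),
\]
with $y$ in position $j$. For $0\le d\le q-1$, define
\begin{gather*}
U_d^t=\sum_{|I|=d}\ \sum_{j\notin I}\ \sum_{k:R_{jk}^t>0}\|P_Ig_{jk}\|^2,
\qquad
D_d^t=\sum_{|I|=d}\ \sum_{j\notin I}\E_t\,\Phi_{I,j}(a^t;\Delta_j^t),\\
\Psi_d(R,a)=\sum_{|I|=d}\bigl(P_I^{x(R)}\Phi\bigr)(a),
\end{gather*}
and set $D_{-1}^t=0$. Here $U_d$ measures the part of the regret increments caused jointly by the draws of $d$ opponents. The quantity $D_0$ is the expected first-order gain in potential, and $D_d$ is its analogue at level $d$.

Two more definitions handle mixed defaults and the range of the stepsizes:
\begin{gather*}
Z^t=\sum_{j\text{ asleep}}\E_t\langle\pi_j,g_j(a^t)\rangle^2,\\
\Bcal_S=\bigl\{R:\ \|[R_i]_+\|_2\le S\text{ for all }i,\ \ \langle\pi_i,R_i\rangle\ge-\sqrt S\text{ for all sleeping }i\bigr\}.
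\end{gather*}
If all defaults are pure, then $Z^t=0$.

\begin{lemma}
\label{lem:ladder}
Suppose Assumptions~\ref{ass:order} and~\ref{ass:potential} hold. Let $S\ge1$, $R^t\in\Bcal_S$, and $\bar e=\E_te^t$. Then, for $0\le d\le q-1$,
\begin{gather}
U_d^t\le2\sqrt m\,S\bigl(D_d^t+C\bar e+C\epsilon\sqrt{\bar e}\bigr),
\label{eq:coercive}\\
\bigl|\E_t[\Psi_d(R^{t+1},a^t)-\Psi_d(R^t,a^t)]-(D_d^t-D_{d-1}^t)\bigr|\le C\bar e,
\label{eq:ladder}\\
\E_t\Psi_d(R^{t+1},a^t)^2\le4U_{d-1}^t+4Z^t+C(\bar e+\epsilon^2)\qquad\text{if }d\ge1.
\label{eq:second}
\end{gather}
Moreover,
\begin{equation}
\E_tN^t\le(m+1)\sum_{d=0}^{q-1}U_d^t+mS\bar e.
\label{eq:noise-levels}
\end{equation}
\end{lemma}

To see how these estimates combine, take $\epsilon=0$ and ignore constants and logarithms. Since $\Psi_0(R,a)=\Phi(x(R))$, the left-hand increments in~\eqref{eq:ladder} telescope for $d=0$, and $\Sigma[D_0]\lesssim1$. For $d\ge1$, Lemma~\ref{lem:reversal} takes the place of telescoping and gives
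\[
\Sigma[D_d]-\Sigma[D_{d-1}]\lesssim\sqrt{\Sigma[U_{d-1}]}\lesssim\sqrt{S\,\Sigma[D_{d-1}]}.
\]
Thus $\Sigma[D_d]\lesssim S^{1-2^{-d}}$, and the total noise is at most about $S^{2-\kappa}$. The precise statement is as follows.

\begin{theorem}
\label{thm:noise}
Suppose Assumptions~\ref{ass:order}--\ref{ass:grid} hold. Let $S\ge\chi$, and let $\tau\le T$ be a stopping time such that $R^t\in\Bcal_S$ for all $t<\tau$. Then
\[
\Sigma[N]\le CL\,S^2\,(\chi/S)^{\kappa}.
\]
\end{theorem}

\section{Polylogarithmic regret}
\label{sec:regret}

By~\eqref{eq:blackwell}, the regrets need noise of order $S^2$ to reach level $S$. Theorem~\ref{thm:noise} shows that much less is available once $(S/\chi)^\kappa\gg L$. Restarting the chain turns this into a high-probability bound. Because the precision $Q$ enters only through its logarithm, a sign-preserving rounding of the payoffs then removes Assumption~\ref{ass:grid}.

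\begin{theorem}
\label{thm:main}
There is an absolute constant $c$ with the following property. Suppose Assumptions~\ref{ass:order} and~\ref{ass:potential} hold. For $T\ge2$ and $\delta\in(0,1/2]$, let
\begin{equation}
S=(1+\epsilon\sqrt T)\Bigl[(nm)^{cq}\log\frac T\delta\,\log^2\frac1\delta\Bigr]^{2^{q-1}}+\frac{16n_0^2}{\delta^2}.
\label{eq:S}
\end{equation}
Then, with probability at least $1-\delta$, Algorithm~\ref{alg:rm} satisfies
\[
\max_{t\le T}\max_i\Reg_i^t\le S
\qquad\text{and}\qquad
\#\{t<T:x^{t+1}\ne x^t\}\le\frac{4S^2}{\gamma^2},
\]
where $\gamma$ is the smallest nonzero value of $|g_{ik}(a)|$, or $1$ if there is none.
\end{theorem}

On this event, the empirical distribution of $a^0,\dots,a^{T-1}$ is an $(S/T)$-approximate coarse correlated equilibrium. The rate in potential games thus improves from $T^{-1/2}$ to $\widetilde\Ocal(1/T)$. The gap $\gamma$ appears only in the count of strategy changes.

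\begin{corollary}
\label{cor:main}
Suppose Assumptions~\ref{ass:order} and~\ref{ass:potential} hold.
\begin{enumerate}[label=(\alph*)]
\item If the defaults are pure, then
\[
\E\max_{t\le T}\max_i\Reg_i^t\le(nm)^{\Ocal_q(1)}(1+\epsilon\sqrt T)(\log T)^{2^{q-1}}.
\]
\item If $\epsilon=0$, then for any defaults and any $p>2^{q-1}$, almost surely every player has regret $\Ocal((\log T)^p)$, and the strategies change in $\Ocal((\log T)^{2p})$ of the first $T$ rounds.
\end{enumerate}
\end{corollary}

Part (a) matches Proposition~\ref{prop:lower} up to logarithmic factors, simultaneously for all $\epsilon$.

\section{Conclusion}
\label{sec:conclusion}

Regret matching with sampled actions has polylogarithmic regret in every finite potential game. At distance $\epsilon$ from a potential game, its worst-case regret is $\widetilde\Theta(1+\epsilon\sqrt T)$. We do not know whether the logarithmic factors are necessary, and we do not claim that the exponent $2^{q-1}$ is optimal. Our results concern regret, coarse correlated equilibria, and the number of strategy changes. They do not assert convergence to a Nash equilibrium.

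\appendix
\section{Related Work}

\paragraph{Regret matching in potential games.}
Hart and Mas-Colell~\cite{HM03} prove that empirical play approaches the Nash equilibria in two-player potential games. Viossat and Zapechelnyuk~\cite{VZ13} connect such results to fictitious play. Marden et al.~\cite{MAS07} obtain convergence in weakly acyclic games after adding inertia and fading memory. These results are asymptotic. With expected payoffs, Anagnostides et al.~\cite{A25} give polynomial rates for RM$^+$ and show that RM can need exponentially many rounds, in the number of actions, to reach an approximate Nash equilibrium. The closest regret bound to ours is that of~\cite{DJ26}. Lin et al.~\cite{L26} study convergence of the deterministic rules. They also give an example with sampled opponents in which, with positive probability, no drawn profile is a pure equilibrium.

\paragraph{Fast rates in self-play.}
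Optimistic algorithms beat $\sqrt T$ in general games when they observe expected payoffs~\cite{S15,DFG21}. Foster et al.~\cite{F16} obtain fast rates from realized feedback for a notion of regret that allows a multiplicative loss. We bound the ordinary regret of the realized actions.

\paragraph{Techniques.}
Volume preservation is known to obstruct convergence to mixed equilibria in continuous-time regularized learning~\cite{V20}. Identity~\eqref{eq:reverse} plays a similar role for a discrete stochastic rule. Bounding the Dirichlet form of an occupation measure by an entropy is the method of~\cite{GPV88}, and the comparison of forward and backward increments is in the spirit of~\cite{LZ88}. A stepsize-weighted progress bound is used to control the norm that sets the stepsize in~\cite{DJ26} for RM$^+$, and in~\cite{W26} for low-rank gradient descent. Lemma~\ref{lem:round} is a standard existence statement whose algorithmic form is due to Frank and Tardos~\cite{FT87}.

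\section{Auxiliary Lemmas}

\begin{lemma}[Hardy inequality]
\label{lem:hardy}
Let $f$ be a finitely supported real function on a translate of $\Z^2$, and let
\[
\Ecal(f)=\sum_{\alpha,\beta}\Bigl([\beta]_+\bigl(f(\alpha+1,\beta)-f(\alpha,\beta)\bigr)^2+[\alpha]_+\bigl(f(\alpha,\beta+1)-f(\alpha,\beta)\bigr)^2\Bigr).
\]
For $\beta>0$, put $h=\min\{1,1/([\alpha]_++\beta)\}$. There is an absolute constant $c$ such that
\[
\sum_{\alpha\ge-1,\ \beta>0}\beta\,\bigl(h^2+\I\{|\alpha|\le1\}\,h\bigr)f(\alpha,\beta)^2\le c\,\Ecal(f).
\]
\end{lemma}

\begin{proof}
For $r\in\Z$, let $\alpha_r$ and $\beta_r$ be the lattice coordinates in $(r,r+1]$, and write $f_{p,r}=f(\alpha_p,\beta_r)$. For $r\ge0$, let $H_r$ be the contribution to $\Ecal=\Ecal(f)$ of the horizontal edges at height $\beta_r$. Let $V_r$ be the contribution of the vertical edges at $\alpha_r$. Then $\Ecal=\sum_{r\ge0}(H_r+V_r)$. Cauchy--Schwarz gives
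\begin{equation}
(f_{p,r}-f_{p',r})^2\le\frac{|p-p'|H_r}{\beta_r}\quad(r\ge0),
\qquad
(f_{p,r}-f_{p,r'})^2\le\frac{|r-r'|V_p}{\alpha_p}\quad(p\ge0).
\label{eq:paths}
\end{equation}

We first bound the diagonal sum $F^2=\sum_{r\ge1}f_{r,r}^2$. For $p\ge2$ and $r=\lfloor p/2\rfloor$, passing through $f_{p,r}$ gives
\[
|f_{r,r}|\le|f_{p,p}|+\sqrt{2H_r}+\sqrt{V_p}.
\]
Take $\ell_2$ norms over $p\ge2$. Each $r\ge1$ occurs twice, so $\sqrt2F\le F+3\sqrt\Ecal$. Hence $F\le8\sqrt\Ecal$.

Every point in the required sum has indices $p\ge-2$ and $r\ge0$. Group the points by $j=\max\{p,r\}$. For $j\ge1$, the group has at most $2j+3$ points, each with $\beta h^2\le1/j$. At most three of them have $|\alpha|\le1$, and $\beta h\le1$. The total weight of the group is therefore at most $8$. By~\eqref{eq:paths}, each of its points satisfies
\[
|f_{p,r}|\le|f_{j,j}|+\sqrt{3H_j}+\sqrt{V_j}.
\]
These groups together contribute at most $24(F^2+3\Ecal)$.

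The group $j=0$ has at most three points, each of weight at most $2\beta_0$. Since $\beta_0\le1$, passing through $f_{1,0}$ gives
\[
\sqrt{\beta_0}\,|f_{p,0}|\le\sqrt{3H_0}+\sqrt{V_1}+|f_{1,1}|.
\]
This group also contributes $\Ocal(\Ecal)$.
\end{proof}

\begin{lemma}[Rounding]
\label{lem:round}
For every $\phi\in\R^K$ and every integer $B\ge1$, there is $\tilde\phi\in\Z^K$ with $\|\tilde\phi\|_\infty\le(B+1)^K$ such that $\langle z,\tilde\phi\rangle$ and $\langle z,\phi\rangle$ have the same sign in $\{-,0,+\}$ for all $z\in\Z^K$ with $\|z\|_1\le B$.
\end{lemma}

\begin{proof}
For each such $z$, impose $\langle z,y\rangle\le-1$, $\langle z,y\rangle=0$, or $\langle z,y\rangle\ge1$, according to the sign of $\langle z,\phi\rangle$. The resulting polyhedron contains a positive multiple of $\phi$. It contains no line, since the unit vectors are among the $z$. It therefore has a vertex, which solves $K$ independent tight constraints. Multiply the vertex by the absolute determinant of this system. By Cramer's rule, each entry is then, up to sign, the determinant of an integer matrix whose rows have $\ell_1$ norm at most $B+1$. Hadamard's inequality gives the bound.
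\end{proof}

\section{Proofs for Section~\ref{sec:reversal}}

\subsection{Proof of Lemma~\ref{lem:reversal}}

\begin{proof}
Let $p(a\mid R)=\prod_ix_i(R)(a_i)$ and $\bar\Psi(R)=\sum_ap(a\mid R)\Psi(R,a)$. Define the probability distributions
\[
\hat p(a\mid R)=\Bigl(1-\frac1T\Bigr)p(a\mid R)\,\frac{1+\Psi(R,a)}{1+\bar\Psi(R)}+\frac1{T|A|}.
\]
Consider the backward chain that, from state $R$, draws $a\sim\hat p(\cdot\mid R)$ and moves to $R-g(a)$. For a forward path of length $r$ ending at $R$, the product $\prod_{t<r}\hat p(a^t\mid R^{t+1})$ is the probability that the backward chain from $R$ draws $a^{r-1},\dots,a^0$. For fixed $(r,R)$, these products therefore sum to at most $1$.

Each $g_{ik}$ has order $q$. The pair $(r,R^r)$ is thus determined by the counts $\#\{t<r:a_I^t=b\}$, for $|I|=q$ and $b\in\prod_{i\in I}A_i$. There are at most $(nm)^q$ counts. Summing over the stopped paths gives
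\[
\E\prod_{t<\tau}\frac{\hat p(a^t\mid R^{t+1})}{p(a^t\mid R^t)}\le(T+1)^{(nm)^q}.
\]
By Jensen's inequality,
\begin{equation}
\Sigma\Bigl[\log\frac{\hat p(a^t\mid R^{t+1})}{p(a^t\mid R^t)}\Bigr]\le CL.
\label{eq:entropy}
\end{equation}

If no player wakes in round $t$, then~\eqref{eq:reverse} gives
\[
\frac{p(a^t\mid R^{t+1})}{p(a^t\mid R^t)}=\prod_{i\text{ awake at }t}\frac{s_i^t}{s_i^{t+1}}.
\]
We have $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$. The summand in~\eqref{eq:entropy} is therefore at least
\[
X^t:=\Psi(R^{t+1},a^t)-\Psi(R^{t+1},a^t)^2-\bar\Psi(R^{t+1})-\frac2T-\sum_{i\text{ awake at }t}\log\frac{s_i^{t+1}}{s_i^t}.
\]
Awake players have $1/Q\le s_i\le2mT$, so $X^t\le CL$ in every round. In a round in which some player wakes, the summand is at least $-\log(Tm^n)$, and hence at least $X^t-CL$. There are at most $n$ such rounds. Thus $\Sigma[X]\le CL$.

For each player, the logarithms in $\sum_{t<\tau}X^t$ telescope to at most $\log(2mQT)$. Shifting the time index also gives
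\[
\Sigma[\bar\Psi(R^{t+1})]\le\Sigma[\bar\Psi(R^t)]+1=\Sigma[\Psi(R^t,a^t)]+1.
\]
Substituting these two bounds into $\Sigma[X]\le CL$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:linear}}

\begin{proof}
The claim is immediate for a sleeping player. For an awake player, drop the indices $i,t$ and use primes for time $t+1$. Put $\theta=[R]_+$ and
\[
\eta=\sum_k\I\{R_k\ge-|g_k|\}\,h_k.
\]
Then $\eta^2\le me$ and $\|\ell\|_1\le2\eta$. If $\eta\ge1/2$, then $\|\Delta\|_1\le2\le4\eta$ and $\|\Delta-\ell\|_1\le6\eta\le12\eta^2$, as required.

Suppose that $\eta<1/2$. Every $k$ with $R_k\ge-|g_k|$ then has $|g_k|=sh_k<s$, and every other $k$ has $\theta_k=\theta_k'=0$. So $\|\theta'-\theta\|_1\le\eta s$ and $s'\ge s/2$. The identity
\[
\Delta=\frac1{s'}\sum_k(\theta_k'-\theta_k)(\one_k-x)
\]
gives $\|\Delta\|_1\le4\eta$. Replacing $s'$ by $s$ changes the right side by at most $4\eta^2$ in $\ell_1$ norm. If $|R_k|>|g_k|$, then $\theta_k'-\theta_k=\tilde g_k$. Otherwise both numbers lie between $0$ and $g_k$, and they differ by at most $sh_k$. Hence $\|\Delta-\ell\|_1\le4\eta^2+2e\le12me$.
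\end{proof}

\subsection{Proof of Theorem~\ref{thm:stability}}

\begin{proof}
Let $\nu(R)=\Sigma[\I\{R^t=R\}]$ and $J_a(R)=\nu(R)\,p(a\mid R)$. Thus $J_a(R)$ is the expected number of rounds before $\tau$ in which $a$ is played at state $R$. It has finite support. Put $J_a^-(R)=J_a(R-g(a))$. With the convention $0/0=0$, define
\[
\Psi(R,a)=\frac{J_a^-(R)-J_a(R)}{2(J_a^-(R)+J_a(R))},
\qquad
G=\sum_{R,a}\frac{(J_a^-(R)-J_a(R))^2}{J_a^-(R)+J_a(R)}.
\]
For this $\Psi$, the left side of Lemma~\ref{lem:reversal} is $\sum_{R,a}\Psi\,(J_a^--J_a)=G/2$. The first term on its right side is $\sum_{R,a}\Psi^2J_a^-\le G/4$. So $G\le CL$, which implies
\begin{equation}
\sum_a\Ecal_a\le CL,
\quad\text{where}\quad
\Ecal_a:=\sum_R\Bigl(\sqrt{J_a(R+g(a))}-\sqrt{J_a(R)}\Bigr)^2.
\label{eq:dirichlet}
\end{equation}

Fix $i,k,a$ with $w:=g_{ik}(a)\ne0$. Let $l=a_i$ and $b=(k,a_{-i})$. Then
\[
(g_{ik}(a),g_{il}(a))=(w,0)
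\qquad\text{and}\qquad
(g_{ik}(b),g_{il}(b))=(0,-w).
\]
On each coset of $\Z g(a)+\Z g(b)$, the map $R\mapsto(\alpha,\beta)=(R_{ik},R_{il})/|w|$ is therefore a bijection onto a translate of $\Z^2$. Define $f\ge0$ by
\[
f(R)^2=\frac{|w|\,\nu(R)}{s_i(R)}\prod_{j\ne i}x_j(R)(a_j)
\]
if $i$ is awake at $R$, and by $f(R)=0$ otherwise. We have $J_a=\beta f^2$ wherever $\beta>0$, and $J_b=\alpha f^2$ wherever $\alpha>0$. Adding $g(a)$ preserves $\beta$, and adding $g(b)$ preserves $\alpha$. The energies $\Ecal(f)$ of all the cosets consequently sum to at most $\Ecal_a+\Ecal_b$.

If $i$ is awake and $a$ is played, then $\beta>0$ and $s_i\ge|w|([\alpha]_++\beta)$. In the notation of Lemma~\ref{lem:hardy}, the $k$th summand of~\eqref{eq:error} is then at most
\[
\I\{\alpha\ge-1\}\,h^2+\I\{|\alpha|\le1\}\,h.
\]
Multiply by $J_a=\beta f^2$ and apply Lemma~\ref{lem:hardy} on each coset. The triple $(i,k,a)$ thus contributes at most $c(\Ecal_a+\Ecal_b)$ to $\Sigma[e]$. Triples with $w=0$ contribute nothing, and the terms for waking players contribute at most $n$. Summing and using~\eqref{eq:dirichlet} gives
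\[
\Sigma[e]\le n+2c\,nm\sum_a\Ecal_a\le CL.
\]
The second claim follows from Lemma~\ref{lem:linear}.
\end{proof}

\section{Proofs for Section~\ref{sec:noise}}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Let $A_1=\{-1,1\}$ and $A_2=\{-1,0,1\}$, with defaults $1$ and $0$. Take $u_1(a)=\epsilon a_1a_2/2$ and $u_2(a)=\Phi(a)=|a_2|$. Both assumptions hold with $q=2$.

After round $0$, player $2$ has regret $1$ for each of $\pm1$ and regret $0$ for action $0$. The first two regrets never change again, and the third decreases. So $\Reg_2^T=1$, and $a_2^1,a_2^2,\dots$ are independent uniform signs. Let $X=\sum_{t=1}^{T-1}a_2^t$. Since $\E[a_1^ta_2^t]=0$ for all $t$, H\"older's inequality gives
\[
\E\,\Reg_1^T=\frac\epsilon2\,\E|X|\ge\frac\epsilon2\,\frac{(\E X^2)^{3/2}}{(\E X^4)^{1/2}}\ge\frac\epsilon2\sqrt{\frac{T-1}3}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ladder}}

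\begin{proof}
We drop the index $t$. Since $|\partial_{jk}\Phi|\le2$, we may shift $\Phi$ so that $|\Phi|\le2n$. Then $|\Psi_d|\le C$ and $|\Phi_{I,j}(a;y)|\le C\|y\|_1$ for $|I|\le q$. For $j\notin I$, the definitions give
\begin{equation}
P_I\partial_{jk}\Phi=\Phi_{I,j}(\,\cdot\,;\one_k-x_j),
\qquad
\|P_{I\cup\{j\}}\Phi\|^2=\sum_kx_j(k)\,\|P_I\partial_{jk}\Phi\|^2.
\label{eq:components}
\end{equation}

\emph{Proof of~\eqref{eq:coercive}.}
By Lemma~\ref{lem:linear}, replacing each $\Delta_j$ by $\ell_j$ changes $D_d$ by at most $C\bar e$. Sleeping players then contribute zero. For an awake player $j$, equation~\eqref{eq:components} gives
\[
\E_t\Phi_{I,j}(a;\ell_j)=\frac1{s_j}\sum_{k:R_{jk}>0}\langle P_I\partial_{jk}\Phi,\tilde g_{jk}\rangle,
\]
with the inner product of $L^2(x)$.

Fix such a $k$. Write $g=g_{jk}$, $\tilde g=\tilde g_{jk}$, and $\hat g=g-\tilde g$. We have $|\tilde g|\le s_j$ and $\|\tilde g\|\le s_j\sqrt{\bar e}$. If $\hat g\ne0$, then $h_{jk}=1$ and $e_j\ge1$. Hence $\E_t|\hat g|\le\bar e$ and $\|\hat g\|^2\le\bar e$. It follows that
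\begin{align*}
\langle P_I\partial_{jk}\Phi,\tilde g\rangle
&=\|P_I\tilde g\|^2+\langle\hat g,P_I\tilde g\rangle+\langle\partial_{jk}\Phi-g,P_I\tilde g\rangle\\
&\ge\|P_I\tilde g\|^2-2^ds_j\bar e-\epsilon s_j\sqrt{\bar e}.
\end{align*}
Since $s_j\le\sqrt m\,S$ and $\|P_I\tilde g\|^2\ge\frac12\|P_Ig\|^2-\bar e$, we also have
\[
\frac{\|P_I\tilde g\|^2}{s_j}\ge\frac{\|P_I\tilde g\|^2}{\sqrt m\,S}\ge\frac{\|P_Ig\|^2}{2\sqrt m\,S}-\bar e.
\]
Summing over $I,j,k$ proves~\eqref{eq:coercive}.

\emph{Proof of~\eqref{eq:ladder}.}
For fixed $a$, the map $x\mapsto(P_I^x\Phi)(a)$ is affine in each $x_i$. Its derivative in the direction $\Delta$ is
\[
\sum_{j\notin I}\Phi_{I,j}(a;\Delta_j)-\sum_{j\in I}\Phi_{I\setminus\{j\},j}(a;\Delta_j).
\]
Sum over $|I|=d$ and take $\E_t$. Each pair $(I',j)$ with $|I'|=d-1$ and $j\notin I'$ occurs once in the second sum, so the result is $D_d-D_{d-1}$. Along the segment from $x^t$ to $x^{t+1}$, the second derivative has absolute value at most $2n\,2^d(\sum_j\|\Delta_j\|_1)^2$. Lemma~\ref{lem:linear} therefore bounds the total Taylor remainder by $Ce$.

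\emph{Proof of~\eqref{eq:second}.}
The corresponding bound on the first derivative gives
\[
\bigl(\Psi_d(R^{t+1},a)-\Psi_d(R^t,a)\bigr)^2\le Ce.
\]
By orthogonality,
\[
\E_t\Psi_d(R^{t+1},a)^2\le2\sum_{|I'|=d}\|P_{I'}\Phi\|^2+C\bar e.
\]
For each $I'$, choose one element $j$ and put $I=I'\setminus\{j\}$. By~\eqref{eq:components},
\begin{equation}
\|P_{I'}\Phi\|^2\le2\sum_kx_j(k)\|P_Ig_{jk}\|^2+2\epsilon^2.
\label{eq:oneset}
\end{equation}
The sums over $k$ in~\eqref{eq:oneset} with $j$ awake add up to at most $U_{d-1}$. To handle the others, define for any player $j$
\[
v_{jk}(a)=u_j(k,a_{-j})-u_j(x_j,a_{-j})=\sum_{I\not\ni j}(P_Ig_{jk})(a).
\]
If $j$ is asleep, then $\langle\pi_j,g_j(a)\rangle=-v_{j,a_j}(a)$. Its second moment is
\[
\sum_kx_j(k)\|v_{jk}\|^2=\sum_{I\not\ni j}\sum_kx_j(k)\|P_Ig_{jk}\|^2.
\]
So the sums over $k$ in~\eqref{eq:oneset} with $j$ asleep add up to at most $Z$. This proves~\eqref{eq:second}.

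\emph{Proof of~\eqref{eq:noise-levels}.}
We have $g_{jk}(a)=v_{jk}(a)-v_{j,a_j}(a)$. The first term depends only on $a_{-j}$, and the second has mean zero given $a_{-j}$. Thus
\[
\|g_{jk}\|^2=\|v_{jk}\|^2+\sum_lx_j(l)\|v_{jl}\|^2.
\]
If $j\notin I$ and $|I|\ge q$, then $P_Ig_{jk}=0$, because it evaluates $u_j$ at more than $q$ arguments whose coordinates sum to zero. The pairs $(j,k)$ with $R_{jk}^t>0$ therefore contribute at most $(m+1)\sum_{d<q}U_d$ to $\E_tN$.

The remaining pairs have $R_{jk}^t\le0<R_{jk}^{t+1}$. If $j$ is awake, then $|R_{jk}^t|\le|g_{jk}|$ and $g_{jk}^2\le\max\{1,s_j\}\,h_{jk}$. These pairs contribute at most $\sqrt m\,S\,e_j$ to $N$. If $j$ is asleep, they contribute at most $m\,e_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}

\begin{proof}
We first bound the error terms. Theorem~\ref{thm:stability} and Cauchy--Schwarz give
\[
\Sigma[\bar e]\le CL,\qquad
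\Sigma[\epsilon\sqrt{\bar e}]\le\epsilon\sqrt{T\,\Sigma[\bar e]}\le CL\chi,\qquad
\Sigma[\epsilon^2]\le\chi^2\le S\chi.
\]
We may assume $R^0\in\Bcal_S$, since otherwise $\tau=0$. For an initially sleeping player $j$, stop the process $\langle\pi_j,R_j^t\rangle$ at $\tau$ or when she wakes. It is a martingale with values in $[-\sqrt S-1,1]$. Its expected quadratic variation is at most $4S$, so $\Sigma[Z]\le4nS$.

Define
\[
y_d=1+\frac{\max\{0,\Sigma[D_d]\}}{L\chi}.
\]
Summing~\eqref{eq:coercive} and~\eqref{eq:second} over $t<\tau$ yields
\begin{equation}
\Sigma[U_d]\le CSL\chi\,y_d,
\qquad
\Sigma\bigl[\Psi_d(R^{t+1},a^t)^2\bigr]\le CSL\chi\,y_{d-1}\quad(d\ge1).
\label{eq:summed}
\end{equation}
For $d=0$, the increments of $\Psi_0(R,a)=\Phi(x(R))$ telescope. Hence~\eqref{eq:ladder} gives $\Sigma[D_0]\le4n+CL$, and $y_0\le C$.

Let $d\ge1$, and choose $1\le C_0\le C$ with $|\Psi_d|\le C_0$. Apply Lemma~\ref{lem:reversal} to $\lambda\Psi_d$, where
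\[
\lambda=\frac1{2C_0\sqrt{S\chi y_{d-1}}}\le\frac1{2C_0}.
\]
After division by $\lambda$, equations~\eqref{eq:ladder} and~\eqref{eq:summed} give
\[
\Sigma[D_d]-\Sigma[D_{d-1}]\le CL+C\lambda SL\chi y_{d-1}+\frac{CL}\lambda\le CL\sqrt{S\chi y_{d-1}}.
\]
Put $\sigma=S/\chi\ge1$. We have shown that, for some $C_1\le C$ independent of $d$,
\[
y_0\le C_1^2
\qquad\text{and}\qquad
y_d\le y_{d-1}+C_1\sqrt{\sigma y_{d-1}}.
\]
Since $d^2+d\le(d+1)^2$, induction gives
\[
y_d\le C_1^2(d+1)^2\sigma^{1-2^{-d}}.
\]
In particular, $y_d\le C\sigma^{1-\kappa}$ for all $d\le q-1$. Finally, \eqref{eq:noise-levels} and~\eqref{eq:summed} imply
\[
\Sigma[N]\le CSL\chi\,\sigma^{1-\kappa}=CL\,S^2(\chi/S)^\kappa.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:regret}}

\subsection{Auxiliary tail bound}

\begin{lemma}
\label{lem:tail}
Suppose Assumptions~\ref{ass:order}--\ref{ass:grid} hold and $R^0=0$. There is $C_2\le C$ such that, for every integer $r\ge1$ and every $S\ge\chi(C_2Lr^2)^{1/\kappa}$, the event
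\[
\max_{t\le T}\max_i\|[R_i^t]_+\|_2\le S
\qquad\text{and}\qquad
\sum_{t<T}N^t\le S^2
\]
has probability at least $1-2\cdot2^{-r}-n_0/\sqrt S$.
\end{lemma}

\begin{proof}
Let $\tau$ be the smaller of $T$ and the first time outside $\Bcal_S$. Let $\Lambda=CLS^2(\chi/S)^\kappa$ be the bound of Theorem~\ref{thm:noise}, with $C$ enlarged so that $\Lambda\ge nm$. Choose $C_2$ so that $8r^2\Lambda\le S^2$. Every state reached by time $T$ is a permitted initial state in that theorem. By the Markov property, the conditional expected noise between any stopping time $\tau'\le\tau$ and $\tau$ is therefore at most $\Lambda$.

\emph{Growth of the regrets.}
Write $\rho_i=\|[R_i]_+\|_2$, and define $\Gamma_z(R)=\sum_i[\rho_i-z]_+^2$ for $z\ge0$. This is the squared distance from $R$ to the closed convex set $\{\max_i\rho_i\le z\}$, so its gradient is $2$-Lipschitz. The $i$th block of the gradient is a multiple of $[R_i]_+$. Coordinates that are nonpositive at both times $t$ and $t+1$ affect neither $\Gamma_z$ nor its linear term. Thus~\eqref{eq:blackwell} gives
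\begin{equation}
\E_t\Gamma_z(R^{t+1})\le\Gamma_z(R^t)+\E_tN^t.
\label{eq:Gamma}
\end{equation}
Let $b=\sqrt{2\Lambda}\ge\sqrt m$. Put $\tau_0=0$, and let $\tau_j$ be the first time that $\max_i\rho_i>(2j-1)b$. Each $\rho_i$ moves by at most $\sqrt m$ in one round. So $\Gamma_{2jb}$ is zero at time $\tau_j$ and exceeds $b^2$ at time $\tau_{j+1}$.

On $\{\tau_j\le\tau\}$, sum~\eqref{eq:Gamma} from $\tau_j$ to $\min\{\tau_{j+1},\tau\}$. This shows that the conditional probability of $\tau_{j+1}\le\tau$ is at most $\Lambda/b^2=1/2$. Since $2rb\le S$, we obtain
\[
\Pr\bigl(\max_i\rho_i(R^\tau)>S\bigr)\le\Pr(\tau_r\le\tau)\le2^{-r}.
\]

\emph{Total noise.}
Cut time into consecutive blocks, ending each block as soon as its noise reaches $2\Lambda$. A block has noise at most $2\Lambda+nm\le3\Lambda$. By Markov's inequality, each new block is completed by time $\tau$ with conditional probability at most $1/2$. Hence $\sum_{t<\tau}N^t\le3r\Lambda\le S^2$, except with probability $2^{-r}$.

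\emph{Sleeping players.}
If $\pi_j$ is pure, then $\langle\pi_j,R_j^t\rangle=0$ while $j$ sleeps. Otherwise $1-\langle\pi_j,R_j^t\rangle$, stopped when $j$ wakes, is a nonnegative martingale starting at $1$. It exceeds $1+\sqrt S$ with probability at most $1/\sqrt S$.

Outside these events, $R^\tau\in\Bcal_S$. Hence $\tau=T$, and both conclusions hold.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write each of $u_1,\dots,u_n,\Phi$ as a sum of one function for each set of $q$ players. Let $\phi\in\R^K$ list the number $1$, followed by all values of these functions. Then $K\le1+(n+1)(nm)^q$. Set
\[
M=\lceil4nmT/\delta\rceil
\qquad\text{and}\qquad
B=8mKTM.
\]
Let $\tilde\phi$ be given by Lemma~\ref{lem:round}, and let $Q\ge1$ be its first coordinate. The vector $\tilde\phi/Q$ defines a rounded game and a rounded function $\Phi$, all of order $q$. This game satisfies Assumption~\ref{ass:grid}, with
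\[
L\le\log(2T)+K\log(B+1)\le C\log(T/\delta).
\]

The quantities $g_{ik}(a)$ and $\partial_{ik}\Phi(a)$ are integer linear forms in $\phi$ of $\ell_1$ norm at most $2K$. Sign preservation shows that the rounded game satisfies Assumption~\ref{ass:order}. It also satisfies Assumption~\ref{ass:potential} with $\epsilon'=\lceil\epsilon T\rceil/T$, and $1+\epsilon'\sqrt T\le2\chi$.

Fix an action history of length at most $T$. Each $R_{ik}$ is an integer form of norm at most $2KT$, so the same regrets are positive in both games. For every integer $0\le p\le M$, the form $MR_{ik}-ps_i$ has norm at most $B$, and its sign is also the same in both games. The action probabilities in the two games therefore differ by at most $1/M$ in each coordinate. We can thus couple the runs so that their first $T$ action profiles agree, except with probability $nmT/M\le\delta/4$.

Let $S'=\lfloor S\rfloor$ and $r=\lceil\log_2(4/\delta)\rceil$. If the absolute constant in~\eqref{eq:S} is large enough, then
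\[
S'\ge2\chi(C_2Lr^2)^{1/\kappa}
\qquad\text{and}\qquad
n_0/\sqrt{S'}\le\delta/4.
\]
Apply Lemma~\ref{lem:tail} to the rounded game at level $S'$. With probability at least $1-\delta$, its conclusions hold and the two runs agree. We work on this event.

If $S'>T$, the regret bound is trivial. Otherwise $R_{ik}^t-S'$ is an integer form of norm at most $B$. The inequality $R_{ik}^t\le S'$ then transfers from the rounded game to the original one.

If $1/\gamma>T$, the bound on strategy changes is trivial. Otherwise the inequalities $\lceil1/\gamma\rceil\,|g_{ik}(a)|\ge1$ for nonzero increments transfer to the rounded game. Its nonzero increments therefore have size at least $\gamma/2$. A strategy change in round $t$ of the original game requires a pair $(i,k)$ with $g_{ik}(a^t)\ne0$ and $\max(R_{ik}^t,R_{ik}^{t+1})>0$. The same pair gives $N^t\ge\gamma^2/4$ in the rounded game. There are thus at most $4S^2/\gamma^2$ such rounds.
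\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
For (a), we have $n_0=0$. For $T\ge2$ and $\delta\le1/2$, we also have $\log(T/\delta)\le3\log T\log(1/\delta)$. Theorem~\ref{thm:main} therefore bounds the $(1-\delta)$-quantile of the maximal regret by
\[
\chi\bigl(C\log T\,\log^3(1/\delta)\bigr)^{2^{q-1}}.
\]
Integrate over $\delta\in(0,1)$, using the value at $\delta=1/2$ for larger $\delta$.

For (b), apply Theorem~\ref{thm:main} with $T=2^j$ and $\delta=j^{-p/2}$ for $j\ge2$. Then $S=\Ocal(j^p)$. The failure probabilities are summable because $p>2$. The Borel--Cantelli lemma gives both bounds along $T=2^j$. The running maximum of the regret and the number of strategy changes are nondecreasing in $T$, so the bounds extend to all $T$.
\end{proof}

\end{document}
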